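# Invertibility of the optimal flow in linear-quadratic control with Poisson jumps: Genericity and a sharp law for the exceptional penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** In stochastic linear-quadratic control with bounded random coefficients and Poisson jumps of finite intensity, the matrix-valued optimal state $\mathbf X$ can become singular. The formula $P=\mathbf Y\mathbf X^{-1}$ for the Riccati solution is then lost. This paper determines how exceptional that event is. Let $E$ and $F$ be the state and control coefficients of the jump term. The uniformly convex costs for which $\mathbf X$ is almost surely invertible form a dense $G_\delta$ set if $[I+E,\ F]$ has full row rank almost everywhere, and the empty set otherwise. Suppose next that $|\det(I+E)|$ is bounded away from zero, and add $\varepsilon I$ to the control weight of a convex cost. The probability $p_\varepsilon$ that $\mathbf X$ becomes singular then satisfies
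$$\sum_{\varepsilon>0}(\sqrt\varepsilon+\varepsilon^2)\,p_\varepsilon<\infty .$$
This is the only restriction: every $[0,1]$-valued function with this property occurs, up to a constant factor, in a scalar problem with random coefficients. Under the same bound on the determinant, and for countably many marks, the costs with a singular flow are themselves dense if and only if the control enters both noises simultaneously on a set of positive measure.

**Keywords:** stochastic Riccati equation with jumps; optimal flow; generic invertibility; Blaschke condition.

## 1 Introduction

### 1.1 Problem formulation

Let $(\Omega,\mathcal F,\mathbb P)$ carry a scalar Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times Z$ with intensity $ds\,\lambda(dz)$, where $\lambda(Z)<\infty$. We use their augmented natural filtration. The compensated measure is $\widetilde N$, and the atoms of $N$ are $(T_j,Z_j)$.

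Fix bounded predictable coefficients $A,C,E$ of size $n\times n$ and $B,D,F$ of size $n\times m$, where $E$ and $F$ also depend on the mark. For a stopping time $\tau\le T$ and $\xi\in L^2(\mathcal F_\tau;\mathbb R^n)$, the state equation is
$$dX=(AX_-+Bu)\,ds+(CX_-+Du)\,dW+\int_Z(EX_-+Fu)\,\widetilde N(ds,dz),\qquad X(\tau)=\xi. \tag{1.1}$$
The control belongs to the Hilbert space $\mathcal U[\tau,T]$ of predictable processes with $\|u\|^2=\mathbb E\int_\tau^T|u|^2ds<\infty$. The cost is
$$J_w(\tau,\xi;u)=\mathbb E\Big[\langle GX(T),X(T)\rangle+\int_\tau^T\big(\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big)ds\Big]. \tag{1.2}$$
Here $w=(G,Q,S,R)$ ranges over the Banach space $\mathbb W$ of bounded weights with the essential supremum norm. The matrices $G,Q,R$ are symmetric, $G$ is $\mathcal F_T$-measurable, and $Q,S,R$ are predictable.

We call $w$ *convex* if
$$J_w(0,0;u)\ge\delta\|u\|^2\qquad\text{for all }u\in\mathcal U[0,T] \tag{1.3}$$
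holds with $\delta=0$, and *uniformly convex* if it holds with some $\delta>0$. The uniformly convex weights form an open convex cone $\mathbb W_+$. It contains the weights satisfying the *standard condition*: $G,Q\ge0$, $S=0$, and $R$ uniformly positive definite.

For $w\in\mathbb W_+$, let the columns of $(\mathbf X_w,\mathbf U_w)$ be the optimal pairs started at time $0$ from the standard basis vectors. We call $\mathbf X_w$ the *optimal flow*. Its adjoint process $\mathbf Y_w$ solves
$$d\mathbf Y=-\Big(A^\top\mathbf Y+C^\top\mathbf Z+\int_ZE^\top\mathbf r\,\lambda(dz)+Q\mathbf X+S^\top\mathbf U\Big)ds+\mathbf Z\,dW+\int_Z\mathbf r\,\widetilde N(ds,dz),\qquad \mathbf Y(T)=G\mathbf X(T).$$
We study the *defect* and the *collapse probability*
$$\mathfrak d(w)=\dim\ker\mathbf X_w(T),\qquad p(w)=\mathbb P\big(\mathfrak d(w)\ge1\big).$$

Write $\mathbf e=(0,0,0,I_m)$. If $w$ is convex, then
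$$w_\varepsilon:=w+\varepsilon\mathbf e=(G,Q,S,R+\varepsilon I_m)\in\mathbb W_+,\qquad\varepsilon>0,$$
and every element of $\mathbb W_+$ lies in such a family. The function $\varepsilon\mapsto p(w_\varepsilon)$ is the *collapse profile* of $w$.

### 1.2 Background and motivating examples

Without jumps, the optimal flow is invertible and $P=\mathbf Y\mathbf X^{-1}$ solves the stochastic Riccati equation. Tang [14] proved this under the standard condition, and Sun, Xiong, and Yong [13] under uniform convexity.

With jumps, the Riccati equation was solved by Zhang, Dong, and Meng [15] under the standard condition and by Ding, Wen, Xiong, and Zhang [4] under uniform convexity. The latter authors also showed that the classical formula can fail. If $\Theta_w$ is the optimal feedback gain, each jump multiplies $\mathbf X_w$ by the closed-loop jump matrix
$$\Gamma_w=I_n+E+F\Theta_w,$$
which may be singular even when $E=0$. Their example is the case $\varepsilon=1$ of the following family.

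**Example 1.1 (An isolated collapse).** Let $n=m=1$, with a single mark of intensity $\frac12$. Take $A=C=D=E=0$, $B=F=1$, and $w=(2,2,0,0)$. For $w_\varepsilon$ we have
$$\dot P=\frac{P^2}{\varepsilon+P/2}-2,\qquad P(T)=2,\qquad \Gamma=\frac{\varepsilon-P/2}{\varepsilon+P/2}.$$
If $\varepsilon=1$, then $P\equiv2$, $\Gamma\equiv0$, and $p(w_1)=1-e^{-T/2}$. If $\varepsilon\ne1$, then $P$ is strictly monotone. In that case $\Gamma$ vanishes at no more than one time, so $p(w_\varepsilon)=0$.

**Example 1.2 (Collapse for every standard cost).** Let $n=m=1$, with a single mark of intensity $1$. Take $A=E=-1$, $B=F=1$, and $C=D=0$. The state is constant between jumps and is reset to $u$ at each jump. Under the standard condition the optimal control is zero, so the flow collapses at the first jump.

These examples suggest three questions.

**(Q1)** *For which systems can the collapse be removed by an arbitrarily small change of the cost?*

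**(Q2)** *Which functions are collapse profiles?*

**(Q3)** *Can an arbitrarily small change of the cost create a collapse?*

The argument of Example 1.1 does not extend to general coefficients. They are random and merely measurable in time, and $\Theta_w$ may be unbounded.

### 1.3 Main results

Put $\mathfrak m=\mathbb P\otimes ds\otimes\lambda$. We use three conditions on the system, each stronger than the one before:

- **(N1)** $\operatorname{rank}[I_n+E,\ F]=n$, $\mathfrak m$-a.e.
- **(N2)** $\int\log^-|\det(I_n+E)|\,d\mathfrak m<\infty$.
- **(N3)** $|\det(I_n+E)|\ge\delta_0$, $\mathfrak m$-a.e., for some $\delta_0>0$.

Our results are as follows.

(i) *Generic invertibility* (Theorem 3.1). The set $\{p=0\}$ is a dense $G_\delta$ subset of $\mathbb W_+$ if (N1) holds, and is empty otherwise. Under (N1), the Riccati process of every uniformly convex problem is a uniform limit of quotients $\mathbf Y\mathbf X^{-1}$, at a linear rate.

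(ii) *Characterization of the profiles* (Theorems 4.1 and 5.1). Let $q:(0,\infty)\to[0,1]$. Some positive multiple of $q$ is the collapse profile of a convex problem satisfying (N3) if and only if
$$\sum_{\varepsilon>0}(\sqrt\varepsilon+\varepsilon^2)\,q(\varepsilon)<\infty. \tag{1.4}$$
With (N2) in place of (N3), the necessary and sufficient condition is
$$\sum_{\varepsilon>0}\log(1+\sqrt\varepsilon)\,q(\varepsilon)<\infty. \tag{1.5}$$
In either class, $P=\mathbf Y\mathbf X^{-1}$ therefore holds for all but countably many $\varepsilon$. Every countable set occurs as the exceptional set.

(iii) *Density of collapse* (Theorem 6.1). Let $Z$ be countable and let (N3) hold. Then $\{p>0\}$ is dense in $\mathbb W_+$ if and only if $\mathfrak m(D\ne0,\ F\ne0)>0$.

The two powers in (1.4) have different sources. The square root is a Blaschke condition at the point where uniform convexity may be lost. The square reflects the square integrability of the Brownian integrand in the Riccati equation.

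### 1.4 Related work

The closest work is [4], whose existence theorem we use and whose Example 1.2 prompted our questions. Ma, Liu, and Meng [9] work under (N3) and also note that the optimal jump map may be singular. Both papers handle this by restarting trajectories between jumps. In mean-variance hedging, stochastic exponentials that hit zero are likewise restarted [2, 3]. We know of no earlier result on the size of the set of costs for which the singularity occurs.

Several ideas come from elsewhere. The regularization $R+\varepsilon I_m$ is that of Sun, Li, and Yong [12], and (N1) is the Hautus test [5] at the eigenvalue zero. Kramkov and Pulido [7] used analytic dependence on a parameter to prove that the martingale representation property is generic, and our countability statement rests on the same principle.

Square-root sums over eigenvalues, and their connection with zeros of holomorphic functions, are familiar for Jacobi matrices [1, 6]. The Blaschke condition for radial zeros of functions of moderate growth goes back to Shapiro and Shields [11]. Lemma 5.2 uses systematic sampling [10]. The change of weights in Section 6 follows the relaxed compensator of Li, Wu, and Yu [8].

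### 1.5 Organization

Section 2 recalls the results we need. Section 3 proves generic invertibility. Section 4 establishes the summability conditions, and Section 5 proves their converses. Section 6 treats the density of collapse, and Section 7 concludes.

## 2 Notation and Preliminaries

We write $|\cdot|$ for the Frobenius norm and $[\![\cdot,\cdot]\!]$ for the inner product of controls. Operators act on matrices column by column. A sum of nonnegative terms over $\varepsilon>0$ means the supremum of its finite partial sums. The constant $K$ may change between occurrences.

We use the standard estimate for (1.1), which is uniform in $\tau$, and the compensation formula for predictable $g\ge0$:
$$\mathbb E\sup_{[\tau,T]}|X|^2\le K\big(\mathbb E|\xi|^2+\|u\|^2\big), \tag{2.1}$$
$$\mathbb E\sum_{j}g(T_j,Z_j)=\int g\,d\mathfrak m. \tag{2.2}$$

The stochastic Riccati equation with jumps is
$$\begin{aligned}dP={}&-\Big(A^\top P_-+P_-A+C^\top P_-C+C^\top\Lambda+\Lambda C+Q-\widehat S^\top\widehat R^{-1}\widehat S\\&\qquad+\int_Z\big[\zeta E+E^\top\zeta+E^\top(P_-+\zeta)E\big]\lambda(dz)\Big)ds+\Lambda\,dW+\int_Z\zeta\,\widetilde N(ds,dz),\end{aligned} \tag{2.3}$$
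with $P(T)=G$, where
$$\begin{aligned}\widehat S&=S+B^\top P_-+D^\top P_-C+D^\top\Lambda+\int_ZF^\top\big[\zeta+(P_-+\zeta)E\big]\lambda(dz),\\ \widehat R&=R+D^\top P_-D+\int_ZF^\top(P_-+\zeta)F\,\lambda(dz).\end{aligned}$$

A symmetric solution is *strongly regular* if $P$ is bounded, $\Lambda$ and $\zeta$ are square integrable, and $\widehat R$ is uniformly positive definite. Its *gain* is $-\widehat R^{-1}\widehat S$. A gain $\Theta$ is *admissible* if the feedback $u=\Theta X_-$ produces an element of $\mathcal U[t,T]$ for every deterministic $t$ and every $\xi\in L^2(\mathcal F_t;\mathbb R^n)$.

**Proposition 2.1 ([4]).**

(i) *For $w\in\mathbb W$,*
$$J_w(\tau,\xi;u)=[\![\mathcal N_\tau u,u]\!]+2[\![\mathcal L_\tau\xi,u]\!]+J_w(\tau,\xi;0),$$
*where $\mathcal N_\tau$ is self-adjoint. Both operators are linear in $w$ and have norm at most $K\|w\|$. Condition (1.3) implies $\mathcal N_\tau\ge\delta$. If $\delta>0$, the unique optimal control is $-\mathcal N_\tau^{-1}\mathcal L_\tau\xi$, and it also minimizes the cost conditioned on $\mathcal F_\tau$.*

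(ii) *If (1.3) holds with $\delta>0$, then (2.3) has a strongly regular solution $(P_w,\Lambda_w,\zeta_w)$ with $\widehat R\ge\delta I_m$, $|\zeta_w|\le2\|P_w\|_\infty$, and square-integrable gain $\Theta_w$. Moreover,*
$$J_w(\tau,\xi;u)=\mathbb E\langle P_w(\tau)\xi,\xi\rangle+\mathbb E\int_\tau^T\big|\widehat R^{1/2}(u-\Theta_wX_-)\big|^2ds, \tag{2.4}$$
*and the optimal pair satisfies $u=\Theta_wX_-$.*

(iii) *For $w\in\mathbb W_+$, this is the only strongly regular solution with an admissible gain.*

These statements are contained in [4, Theorems 3.2–3.4, Remark 3.6, Lemma 4.1, Theorem 5.2, Corollary 5.7, and the proof of Lemma 5.10]. The operator bounds follow from (2.1). Identity (2.4) is displayed there for deterministic $\tau$. For stopping times it follows from [4, Corollary 5.7(i)] by the same passage to the limit.

**Lemma 2.2.** *Let $w\in\mathbb W_+$.*

(i) *We have $\mathbf Y_w=P_w\mathbf X_w$.*

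(ii) *Almost surely, $\mathbf X_w(T)$ is invertible if and only if every $\Gamma_w(T_j,Z_j)$ is invertible, and then $\mathbf X_w(t)$ is invertible for all $t$. Moreover,*
$$p(w)\le\mathbb E\,\mathfrak d(w)\le\int\dim\ker\Gamma_w\,d\mathfrak m, \tag{2.5}$$
*and $p(w)=0$ if and only if $\det\Gamma_w\ne0$, $\mathfrak m$-a.e.*

*Proof.* (i) Let $(X,u,Y)$ be corresponding columns of $(\mathbf X_w,\mathbf U_w,\mathbf Y_w)$. By (2.4), the function
$$\xi\mapsto J_w(t,\xi;u)-\mathbb E\langle P_w(t)\xi,\xi\rangle$$
is nonnegative and vanishes at $X(t)$. Its gradient there is $2Y(t)-2P_w(t)X(t)$, by Itô's formula for the product of $Y$ with an uncontrolled state. This gradient must be zero. Right continuity gives the identity for all $t$ at once.

(ii) Write $\Theta=\Theta_w$, and let
$$d\Psi=\Big(A+B\Theta-\int_Z(E+F\Theta)\lambda(dz)\Big)\Psi\,ds+(C+D\Theta)\Psi\,dW,\qquad\Psi(0)=I_n.$$
Since $\int_0^T|\Theta|^2ds<\infty$, the process $\Psi$ is continuous and invertible. By Itô's formula, $\Psi^{-1}\mathbf X_w$ is constant between jumps. Hence
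$$\mathbf X_w(t)=\Psi(t)\prod_{T_j\le t}\Psi(T_j)^{-1}\Gamma_w(T_j,Z_j)\Psi(T_j), \tag{2.6}$$
with later factors on the left. The nullity of a product is at most the sum of the nullities, so all assertions follow from (2.6) and (2.2). ∎

Thus $P_w=\mathbf Y_w\mathbf X_w^{-1}$ holds on $[0,T]$ almost surely exactly when $p(w)=0$.

## 3 Generic Invertibility of the Optimal Flow

Let $\Omega_*$ be the event that $\operatorname{rank}[I_n+E,\ F]=n$ at every atom $(T_j,Z_j)$, and put $p_*=1-\mathbb P(\Omega_*)$. Neither depends on the cost.

**Theorem 3.1.**

(i) *For every $w\in\mathbb W_+$, the matrix $\mathbf X_w(T)$ is a.s. singular outside $\Omega_*$, so $p(w)\ge p_*$. Moreover, $p_*=0$ if and only if (N1) holds.*

(ii) *There is a constant matrix $\Theta_*\in\mathbb R^{m\times n}$ with the following property. Let $\mathbf e_*$ be the weights of the cost $\|u-\Theta_*X\|^2$. For every convex $w$,*
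$$p(w+\varepsilon\mathbf e_*)=p_*\qquad\text{for all but countably many }\varepsilon>0.$$
*If $\det(I_n+E)\neq0$, $\mathfrak m$-a.e., one may take $\Theta_*=0$, that is, $\mathbf e_*=\mathbf e$.*

(iii) *The set $\{p=p_*\}$ is a dense $G_\delta$ subset of $\mathbb W_+$. It is the set of continuity points of $p$.*

(iv) *Let (N1) hold and $w\in\mathbb W_+$. There is $K$ such that, for all but countably many $\varepsilon>0$,*
$$0\le\mathbf Y_{w+\varepsilon\mathbf e_*}(t)\,\mathbf X_{w+\varepsilon\mathbf e_*}(t)^{-1}-P_w(t)\le K\varepsilon I_n,\qquad t\in[0,T],\ \text{a.s.}$$

The proof rests on an inequality that compares a whole ray of costs with the cost defining its direction.

### 3.1 A Jensen inequality along rays

**Proposition 3.2.** *Let $w$ be convex and $w'\in\mathbb W_+$. There is $K$ such that, for every event $\Omega'$,*
$$\sum_{\varepsilon>0}\log(1+\sqrt\varepsilon)\,\mathbb E\big[\mathbf 1_{\Omega'}\mathfrak d(w+\varepsilon w')\big]\le K+K\,\mathbb E\big[\mathbf 1_{\Omega'}\log^-|\det\mathbf X_{w'}(T)|\big]. \tag{3.1}$$
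*The constant depends only on $n,m,T,\lambda(Z)$, the bounds on the coefficients and weights, and the constant in (1.3) for $w'$.*

*Proof. Step 1: a holomorphic family.* Let $(\mathcal N,\mathcal L)$ and $(\mathcal N',\mathcal L')$ be the operators at time $0$ for $w$ and $w'$. Choose $\delta>0$ and $\kappa\ge1$ with $\mathcal N'\ge\delta$ and $0\le\mathcal N\le\kappa\mathcal N'$. Complexify all spaces. For $|v|<1$, put $a=1-v$ and
$$\mathcal A(v)=(1-a^2)\mathcal N+\kappa a^2\mathcal N'=\mathcal N+a^2(\kappa\mathcal N'-\mathcal N).$$
Since $\operatorname{Re}a>0$ and $|a|<2$,
$$\operatorname{Re}\big(a^{-1}\mathcal A(v)\big)=(\operatorname{Re}a)\big(|a|^{-2}\mathcal N+(\kappa\mathcal N'-\mathcal N)\big)\ge\tfrac14\kappa\delta\operatorname{Re}a.$$
Thus $\mathcal A(v)$ is invertible, with $\|\mathcal A(v)^{-1}\|\le4(\kappa\delta)^{-1}(\operatorname{Re}a)^{-2}$.

Let $\mathbf M(v)$ be the terminal state reached from $I_n$ under the control
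$$-\mathcal A(v)^{-1}\big((1-a^2)\mathcal L+\kappa a^2\mathcal L'\big)I_n.$$
The map $\mathbf M$ is holomorphic with values in $L^2(\Omega;\mathbb C^{n\times n})$, and
$$\|\mathbf M(v)\|_{L^2}\le K(1-\operatorname{Re}v)^{-2}. \tag{3.2}$$
For real $v\in[0,1)$, this control is optimal for the weights $(1-a^2)w+\kappa a^2w'$. Multiplying the weights by a positive number does not change the optimal flow. Therefore
$$\mathbf M(0)=\mathbf X_{w'}(T),\qquad\mathbf M(v_\varepsilon)=\mathbf X_{w+\varepsilon w'}(T),\qquad v_\varepsilon:=1-\sqrt{\frac{\varepsilon}{\varepsilon+\kappa}}.$$

*Step 2: circular means.* The Taylor coefficients of $\mathbf M$ satisfy $\sum_kr^k\,\mathbb E|\mathbf M_k|<\infty$ for every $r<1$. The Taylor series therefore defines a jointly measurable version of $\mathbf M$ whose paths are a.s. holomorphic in the disc. Let $\Delta=\det\mathbf M$. By (3.2) and the concavity of the logarithm,
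$$\mathbb E\log^+|\Delta(v)|\le n\log\big(1+\mathbb E|\mathbf M(v)|\big)\le K+2n\log\frac2{1-\operatorname{Re}v}.$$
We have $1-r\cos\theta\ge\frac12(1-\cos\theta)$, and $\log(1-\cos\theta)$ is integrable. Hence
$$\sup_{r<1}\ \mathbb E\int_0^{2\pi}\log^+|\Delta(re^{i\theta})|\,d\theta\le K. \tag{3.3}$$

*Step 3: counting zeros.* We may assume that the right side of (3.1) is finite, so that $\Delta(0)\ne0$ a.s. on $\Omega'$. The order of a zero of $\Delta$ at $v$ is at least $\dim\ker\mathbf M(v)$. For a finite set $\mathcal E\subset(0,\infty)$ and $r$ close to $1$, Jensen's formula gives, a.s. on $\Omega'$,
$$\sum_{\varepsilon\in\mathcal E}\mathfrak d(w+\varepsilon w')\log\frac r{v_\varepsilon}\le\frac1{2\pi}\int_0^{2\pi}\log^+|\Delta(re^{i\theta})|\,d\theta+\log^-|\Delta(0)|.$$
Integrate over $\Omega'$, use (3.3), and let $r\uparrow1$. Finally, $v_\varepsilon\le\sqrt\kappa/(\sqrt\kappa+\sqrt\varepsilon)$, so
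$$-\log v_\varepsilon\ge\log\big(1+\sqrt{\varepsilon/\kappa}\big)\ge\kappa^{-1/2}\log(1+\sqrt\varepsilon).$$
This proves (3.1). ∎

### 3.2 Proof of Theorem 3.1

(i) The range of $\Gamma_w$ is contained in that of $[I_n+E,\ F]$. Apply Lemma 2.2 and (2.2).

(ii) At a point where $[I_n+E,\ F]$ has rank $n$, the polynomial $\Theta\mapsto\det(I_n+E+F\Theta)$ is not identically zero. Indeed, choose $u_1,\dots,u_k$ such that the $Fu_i$ form a basis of a complement of the range of $I_n+E$. Let $\Theta$ send a basis of $\ker(I_n+E)$ to these vectors and vanish on a complement of the kernel. Then $I_n+E+F\Theta$ is onto.

By Fubini's theorem, there is a constant $\Theta_*$ such that $I_n+E+F\Theta_*$ is invertible $\mathfrak m$-a.e. on the set where the rank is $n$. If $I_n+E$ is a.e. invertible, $\Theta_*=0$ has this property.

Apply (2.1) to the system with new control $u-\Theta_*X_-$ and initial state zero. This gives $\|u\|\le K\|u-\Theta_*X_-\|$, so $\mathbf e_*\in\mathbb W_+$. The minimal cost for $\mathbf e_*$ is zero, whence $P_{\mathbf e_*}=0$ and $\Theta_{\mathbf e_*}=\Theta_*$. By Lemma 2.2 and (2.2), $\mathbf X_{\mathbf e_*}(T)$ is a.s. invertible on $\Omega_*$.

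Now use Proposition 3.2 with $w'=\mathbf e_*$ and $\Omega'=\{|\det\mathbf X_{\mathbf e_*}(T)|\ge1/k\}$, for $k=1,2,\dots$. Each resulting sum is finite and so has only countably many nonzero terms. Outside a countable set of $\varepsilon$, we obtain $\mathfrak d(w+\varepsilon\mathbf e_*)=0$ a.s. on $\Omega_*$.

(iii) By Proposition 2.1(i), the map $w\mapsto\mathbf X_w(T)$ is continuous from $\mathbb W_+$ into $L^2$. The singular matrices form a closed set, so $p$ is upper semicontinuous by the portmanteau theorem. Thus
$$\{p=p_*\}=\bigcap_k\{p<p_*+1/k\}$$
is a $G_\delta$ set, and $p$ is continuous at its points. The set is dense by (ii), so $p$ is discontinuous everywhere else.

(iv) Let $u$ be optimal for $w$ at $(t,\xi)$. Then $\|u\|^2\le K\mathbb E|\xi|^2$, and
$$0\le\mathbb E\big\langle(P_{w+\varepsilon\mathbf e_*}(t)-P_w(t))\xi,\xi\big\rangle\le\varepsilon J_{\mathbf e_*}(t,\xi;u)\le K\varepsilon\,\mathbb E|\xi|^2.$$
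Since $\xi$ is arbitrary and the processes are right continuous, $0\le P_{w+\varepsilon\mathbf e_*}-P_w\le K\varepsilon I_n$. Conclude by (ii) and Lemma 2.2. ∎

**Remark 3.3.** When $I_n+E$ is singular, the cross term in $\mathbf e_*$ cannot always be omitted. Example 1.2 satisfies (N1), yet every standard cost there has $p>0$.

**Remark 3.4 (Strict comparison).** Let $w'$ be obtained from $w\in\mathbb W_+$ by replacing $G$ with a bounded $G'\ge G$. By uniqueness of optimal controls, $P_{w'}(0)=P_w(0)$ if and only if $(G'-G)\mathbf X_w(T)=0$ a.s. If $p(w)=0$, this forces $G'=G$. If $p(w)>0$, it does not: take $G'-G$ to be the orthogonal projection onto $\ker\mathbf X_w(T)^\top$. Our results therefore also describe the weights at which strict comparison in the terminal value fails for $P_w$.

## 4 Summability of the Collapse Profile

**Theorem 4.1.** *Let $w$ be convex.*

(i) *Under (N2),*
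$$\sum_{\varepsilon>0}\log(1+\sqrt\varepsilon)\,\mathbb E\,\mathfrak d(w_\varepsilon)<\infty.$$

(ii) *Under (N3),*
$$\sum_{\varepsilon>0}(\sqrt\varepsilon+\varepsilon^2)\,\mathbb E\,\mathfrak d(w_\varepsilon)\le K,$$
*where $K$ depends only on $n,m,T,\lambda(Z),\delta_0$ and the bounds on the coefficients and on $w$.*

Proposition 3.2 gives only a logarithmic weight at infinity. To obtain $\varepsilon^2$, we continue the gain itself analytically in $1/\varepsilon$, with a square-integrable majorant. Constants in this section depend only on the quantities listed in (ii).

### 4.1 The gain for large penalties

**Lemma 4.2.** *Let $w$ be convex. There are a constant $r>0$, a predictable process $M$ with $\mathbb E\int_0^TM^2ds\le K$, and matrices $H(\eta)=H(s,\omega,\eta)\in\mathbb C^{m\times n}$ such that:*

(a) *for a.e. $(s,\omega)$, the function $H$ is holomorphic on $|\eta|<r$ and $|H|\le M$ there;*

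(b) *for each $\varepsilon>1/r$, we have $\Theta_{w_\varepsilon}=\varepsilon^{-1}H(\varepsilon^{-1})$ a.e.*

*Proof. Step 1: one stochastic interval.* Let $\kappa\ge1$ bound all the norms $\|\mathcal N_\tau\|$ and $\|\mathcal L_\tau\|$ for $w$, and let $r\le1/(2\kappa)$. Fix a stopping time $\tau$ and put $\xi=\mathbf 1_{\{\tau<T\}}I_n$.

Let $X_0$ be the uncontrolled state from $(\tau,\xi)$. For $j\ge1$, let $X_j$ be the state from $(\tau,0)$ under $U_j=(-1)^j\mathcal N_\tau^{j-1}\mathcal L_\tau\xi$. By (2.1),
$$\|U_j\|^2+\mathbb E\sup_{[\tau,T]}|X_j|^2\le K\kappa^{2j}\,\mathbb P(\tau<T). \tag{4.1}$$
For $\eta=1/\varepsilon<r$, the Neumann series shows that the optimal pair for $w_\varepsilon$ at $(\tau,\xi)$ is
$$U^\eta=\sum_{j\ge1}\eta^jU_j,\qquad X^\eta=X_0+\sum_{j\ge1}\eta^jX_j.$$
We use the same series for complex $|\eta|<r$.

Set $\Xi=|X_0-\xi|+\sum_{j\ge1}r^j|X_j|$. By (4.1) this series a.s. converges uniformly, so $\Xi$ is càdlàg. Doob's inequality for the equation of $X_0$, together with (2.1) and (4.1), gives
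$$\mathbb E\sup_{\tau\le s\le(\tau+h)\wedge T}\Xi(s)^2\le K(h+r^2)\,\mathbb P(\tau<T).$$
Fix $h,r>0$, independently of $\tau$, so that $K(h+r^2)\le\frac18$. Let
$$\tau'=T\wedge\inf\{s\ge\tau:\Xi(s)>\tfrac12\}.$$
By Chebyshev's inequality,
$$\mathbb P(\tau'<T,\ \tau'\le\tau+h)\le\tfrac12\,\mathbb P(\tau<T). \tag{4.2}$$

For $s\in(\tau,\tau']$ and $|\eta|<r$, we have $|X^\eta(s-)-I_n|\le\frac12$. On this interval define
$$H(\eta)=\Big(\sum_{j\ge1}\eta^{j-1}U_j(s)\Big)X^\eta(s-)^{-1},\qquad M=2\sum_{j\ge1}r^{j-1}|U_j(s)|.$$
Then (a) holds there, and (4.1) gives $\mathbb E\int_\tau^{\tau'}M^2ds\le K\,\mathbb P(\tau<T)$. Property (b) follows from $U^\eta=\Theta_{w_\varepsilon}X^\eta_-$.

*Step 2: patching.* Put $\tau_0=0$ and $\tau_{k+1}=\tau_k'$. By (4.2),
$$\tfrac12\,\mathbb P(\tau_k<T)\le\mathbb P(\tau_{k+1}>\tau_k+h)+\mathbb P(\tau_k<T=\tau_{k+1}).$$
On each path, the first event on the right occurs for at most $T/h$ indices, and the second for at most one. Hence
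$$\sum_k\mathbb P(\tau_k<T)\le2(1+T/h).$$
The intervals $(\tau_k,\tau_{k+1}]$ therefore cover $(0,T]$ a.s. Summing the estimates of Step 1 proves the lemma. ∎

### 4.2 Proof of Theorem 4.1

(i) The flow $\mathbf X_{\mathbf e}$ is the uncontrolled flow. By (2.6) and Liouville's formula,
$$\begin{aligned}\log|\det\mathbf X_{\mathbf e}(T)|={}&\int_0^T\operatorname{tr}\Big(A-\int_ZE\,\lambda(dz)-\tfrac12C^2\Big)ds+\int_0^T\operatorname{tr}C\,dW\\&+\sum_j\log|\det(I_n+E(T_j,Z_j))|.\end{aligned}$$
By (2.2), its negative part has expectation at most $K+\int\log^-|\det(I_n+E)|\,d\mathfrak m$. Apply Proposition 3.2 with $w'=\mathbf e$ and $\Omega'=\Omega$.

(ii) Take $r,H,M$ from Lemma 4.2. For $\varepsilon<3/r$, we have $\sqrt\varepsilon+\varepsilon^2\le K\log(1+\sqrt\varepsilon)$. The estimate just proved controls these terms.

For the remaining terms, fix $(\omega,s,z)$ outside an $\mathfrak m$-null set and put
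$$f(\eta)=\det\big(I_n+\eta(I_n+E)^{-1}FH(\eta)\big).$$
By (N3), $|(I_n+E)^{-1}FH|\le M':=K(1+M)$. Thus $f(0)=1$, $|f(\eta)|\le(1+M'|\eta|)^n$, and $f$ has no zero with $|\eta|<1/M'$.

Let $\nu(t)$ count the zeros in $|\eta|\le t\wedge(r/3)$, with multiplicity. Jensen's formula on the circle of twice that radius gives
$$\nu(t)\log2\le n\log(1+2M't),$$
so $\nu(t)\le3nM't$. The zeros $\eta_i$ in $|\eta|\le r/3$ therefore satisfy
$$\sum_i|\eta_i|^{-2}=\int_{1/M'}^\infty\frac{2\nu(t)}{t^3}\,dt\le6nM'^2.$$

For each $\varepsilon\ge3/r$, property (b) shows that $\dim\ker\Gamma_{w_\varepsilon}$ is a.e. at most the order of the zero of $f$ at $1/\varepsilon$. By (2.5), every finite set $\mathcal E\subset[3/r,\infty)$ satisfies
$$\sum_{\varepsilon\in\mathcal E}\varepsilon^2\,\mathbb E\,\mathfrak d(w_\varepsilon)\le6n\int M'^2\,d\mathfrak m\le K.$$
This proves (ii). ∎

## 5 Realization of Prescribed Profiles

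In this section $n=m=1$, $T=4$, $Z=\{1,2,3\}$, and $\lambda$ is the counting measure.

**Theorem 5.1.** *Let $q:(0,\infty)\to[0,1]$.*

(i) *If $q$ satisfies (1.4), there are bounded random coefficients with $E=0$, weights $w=(G,0,0,0)\in\mathbb W$ with $G\ge0$, and a constant $c>0$ such that*
$$p(w_\varepsilon)=c\,q(\varepsilon)\qquad\text{for every }\varepsilon>0.$$

(ii) *If $q$ satisfies (1.5), the same holds with (N2) in place of $E=0$.*

Every $w_\varepsilon$ in this theorem satisfies the standard condition.

We build the problem from *blocks*. Let $U$ be an $\mathcal F_1$-measurable variable, uniform on $(0,1)$ and constructed from $W(1/2)$. A block is a system together with a terminal weight $G\ge0$. Its coefficients vanish on $[0,1]$, and its data depend only on $U$ and the noise increments after time $1$. Coefficients not specified below are zero. We write $\alpha_0=(1-e^{-3})/3$.

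### 5.1 Small penalties

The small penalties must be treated simultaneously, since $\sum_{\varepsilon\le1}q(\varepsilon)$ may diverge.

**Lemma 5.2.** *Suppose $\sum_{\varepsilon\le1}\sqrt\varepsilon\,q(\varepsilon)<\infty$. There is a bounded Borel function $\varphi:(0,1)^2\to\mathbb R$ such that*
$$b(\varepsilon)=1-\int_0^1\frac{\varphi(U,x)}{\varepsilon+x}\,dx$$
*satisfies $\mathbb P(b(\varepsilon)=0)=q(\varepsilon)\mathbf 1_{\{\varepsilon\le1\}}$ for every $\varepsilon>0$.*

*Proof. Step 1: a random zero set.* For $k\ge0$, enumerate the points $\beta\in(2^{-k-1},2^{-k}]$ with $q(\beta)>0$. Assign to them consecutive half-open intervals of lengths $q(\beta)$, starting from $0$. Their total length $s_k$ is finite.

Let $\mathcal Z$ consist of those $\beta$, over all $k$, whose interval meets $U+\mathbb Z$. Then $\mathbb P(\beta\in\mathcal Z)=q(\beta)$, and at most $s_k+1$ points are selected at level $k$. Hence
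$$\sum_{\beta\in\mathcal Z}\sqrt\beta\le\sum_k2^{-k/2}(s_k+1)\le L:=4+\sqrt2\sum_{\beta\le1}\sqrt\beta\,q(\beta).$$

*Step 2: a Blaschke product.* Let $\psi$ be the conformal map from $\widehat{\mathbb C}\setminus[-1,0]$ onto the unit disc whose inverse is $v\mapsto(1-v)^2/(4v)$. Then $\psi(\infty)=0$, and $-\log\psi(\beta)=2\operatorname{arsinh}\sqrt\beta\le2\sqrt\beta$ for $\beta>0$. The normalized Blaschke product
$$b(\mu)=\prod_{\beta\in\mathcal Z}\frac{\psi(\beta)-\psi(\mu)}{\psi(\beta)\big(1-\psi(\beta)\psi(\mu)\big)}$$
therefore converges. Its zero set is $\mathcal Z$, and it satisfies $b(\infty)=1$, $|b|\le e^{2L}$, and $b(\bar\mu)=\overline{b(\mu)}$.

Apply Cauchy's formula to $1-b$ on rectangles shrinking to $[-1,0]$. Fatou's theorem on boundary values and dominated convergence give the stated representation, with
$$\varphi(U,x)=\frac1\pi\limsup_{k\to\infty}\operatorname{Im}b(-x+i/k).$$
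This function is Borel and bounded by $e^{2L}$. ∎

**Lemma 5.3.** *Under the hypothesis of Lemma 5.2, there is a block with $D=E=0$ and collapse profile $\alpha_0q(\varepsilon)\mathbf 1_{\{\varepsilon\le1\}}$.*

*Proof.* Let $\sigma$ be the first jump time after $1$, and let $z_\sigma$ be its mark. On $(1,\sigma\wedge2]$ take
$$F(\cdot,z)=f_z,\qquad(f_1,f_2,f_3)=(1,\tfrac12,-1),\qquad B=f_1+f_2+f_3.$$
The drift cancels the compensator. On this interval the state stays at $1$ until $\sigma$ and then jumps to $1+f_{z_\sigma}u(\sigma)$.

Put $\varphi_2=4\varphi^+$ and $\varphi_3=\frac12\varphi^-$, and let the constant $g\ge1$ bound both. Construct independent uniform variables $V,V'$ on $(0,1)$ from the increments of $W$ on $(2,3]$. On $\{\sigma\le2,\ z_\sigma=z\}$, for $z=2,3$, set
$$G=g\,\mathbf 1_{\{gV'\le\varphi_z(U,V)\}},\qquad B=\sqrt{V/g}\ \text{ on }(3,4].$$
On the remaining event, set $G=1$.

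Given $\mathcal F_3$, the problem on $[3,4]$ is deterministic. Its optimal control multiplies the state by $\varepsilon/(\varepsilon+GB^2)\ne0$, and its value is $X(3)^2\,G\varepsilon/(\varepsilon+GB^2)$. Averaging over $V,V'$, the value after a jump with mark $z$ at a time $\sigma\le2$ is $k_zX(\sigma)^2$, where
$$k_1=1,\qquad k_z=\varepsilon\int_0^1\frac{\varphi_z(U,x)}{\varepsilon+x}\,dx\quad(z=2,3).$$

By (2.2), it remains to minimize
$$\mathbb P(\sigma>2)+\mathbb E\int_1^{\sigma\wedge2}\Big(\varepsilon u^2+\sum_zk_z(1+f_zu)^2\Big)ds.$$
The minimizer is $u=\theta:=-\rho^{-1}\sum_zf_zk_z$, where $\rho=\varepsilon+\sum_zf_z^2k_z$. The three possible states after the jump satisfy
$$\begin{aligned}\rho(1+\theta)&=\varepsilon-\tfrac14k_2+2k_3=\varepsilon\,b(\varepsilon),\\ \rho(1+\tfrac12\theta)&=\varepsilon+\tfrac12k_1+\tfrac32k_3>0,\\ \rho(1-\theta)&=\varepsilon+2k_1+\tfrac34k_2>0.\end{aligned}$$
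The flow therefore collapses exactly on $\{\sigma\le2,\ z_\sigma=1\}\cap\{b(\varepsilon)=0\}$. These two events are independent, and the first has probability $\alpha_0$. ∎

### 5.2 Large penalties

**Lemma 5.4.** *For each $\beta>1$ there is a block with $E=0$, all data bounded by $12$, and collapse profile $\alpha_\beta\mathbf 1_{\{\varepsilon=\beta\}}$, where $\alpha_\beta\ge1/(3\beta^2)$.*

*Proof.* Put $h=\beta^{-2}$ and $t_1=1+2h$. Let $\sigma$ be the first jump time after $1$ with mark $1$. The martingale $\chi(s)=\mathbb P(W(t_1)>W(1)\mid\mathcal F_s)$ satisfies $d\chi=\gamma\,dW$, where
$$\gamma(s)=\frac{1}{\sqrt{2\pi(t_1-s)}}\exp\Big(-\frac{(W(s)-W(1))^2}{2(t_1-s)}\Big)\quad\text{for }1<s<t_1,$$
and $\gamma=0$ elsewhere. On the predictable set
$$\mathcal H=\{1<s\le1+h,\ |W(s)-W(1)|\le\sqrt h\},$$
we have $\gamma\ge(4\pi eh)^{-1/2}\ge\beta/6$.

Set $G=\mathbf 1_{\{\sigma>t_1\}}\chi(t_1)$. On $\mathcal I=(1,\sigma\wedge t_1]$ take
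$$A=\tfrac12,\qquad D=1,\qquad B=F(\cdot,1)=\mathbf 1_{\mathcal H}\,\frac{\beta+1-\chi}{\gamma}\le12.$$

For $\varepsilon>0$, define
$$P(s)=\mathbf 1_{\{\sigma>s\wedge t_1\}}\frac{\varepsilon\chi(s)}{\varepsilon+1-\chi(s)},\qquad\Lambda=\mathbf 1_{\mathcal I}\,\frac{(\varepsilon+P_-)\gamma}{\varepsilon+1-\chi},\qquad\zeta(\cdot,z)=-\mathbf 1_{\mathcal I}\mathbf 1_{\{z=1\}}P_-.$$
Then $P(T)=G$, and $P$ does not move outside $\mathcal I$. On $\mathcal I$,
$$\widehat S=\Lambda,\qquad\widehat R=\varepsilon+P_-=\frac{\varepsilon(\varepsilon+1)}{\varepsilon+1-\chi},$$
and (2.3) reads
$$dP=\frac{\Lambda^2}{\varepsilon+P_-}\,ds+\Lambda\,dW-P_-\,N(ds,\{1\}).$$
This equation holds by Itô's formula. The triple is thus a strongly regular solution, with gain $\Theta=-\mathbf 1_{\mathcal I}\gamma/(\varepsilon+1-\chi)$.

On $\mathcal I$, the left limit of a closed-loop state is proportional to $e^{s/2}(\varepsilon+1-\chi(s))$. From any initial pair $(t,\xi)$ we therefore have $|\Theta X_-|\le K_\varepsilon|\xi|\gamma$. Since $\mathbb E[\int_t^T\gamma^2ds\mid\mathcal F_t]\le1$, the gain is admissible. Proposition 2.1(iii) gives $\Theta=\Theta_{w_\varepsilon}$.

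For mark $1$ on $\mathcal H\cap\mathcal I$,
$$\Gamma_{w_\varepsilon}=\frac{\varepsilon-\beta}{\varepsilon+1-\chi},$$
and $\Gamma_{w_\varepsilon}=1$ otherwise. Collapse occurs exactly when $\varepsilon=\beta$ and $\sigma\in\mathcal H$. By independence,
$$\alpha_\beta:=\mathbb P(\sigma\in\mathcal H)\ge\tfrac23(1-e^{-h})\ge h/3.$$
This proves the lemma. ∎

**Lemma 5.5.** *For each $\beta>1$ there is a block with all data bounded by $2$, collapse profile $\alpha_0\mathbf 1_{\{\varepsilon=\beta\}}$, and $\int\log^-|1+E|\,d\mathfrak m\le\log(1+\beta)$.*

*Proof.* Let $\sigma,z_\sigma$ be as in Lemma 5.3, and set $G=\mathbf 1_{\{\sigma\le2,\ z_\sigma=2\}}$. On $(1,\sigma\wedge2]$ take
$$F(\cdot,1)=F(\cdot,2)=1,\qquad B=2,\qquad A=E(\cdot,1)=-\frac\beta{1+\beta}.$$
The state is constant before $\sigma$, and the problem reduces to minimizing $\mathbb E\int_1^{\sigma\wedge2}(\varepsilon u^2+(1+u)^2)ds$. Thus $u=-1/(1+\varepsilon)$. The states after marks $1,2,3$ are respectively
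$$\frac1{1+\beta}-\frac1{1+\varepsilon},\qquad\frac\varepsilon{1+\varepsilon},\qquad1.$$
This gives the profile. The integral bound holds because $1+E$ equals $1/(1+\beta)$ on a set of $\mathfrak m$-measure at most one, and equals $1$ elsewhere. ∎

### 5.3 Proof of Theorem 5.1

Both (1.4) and (1.5) imply the hypothesis of Lemma 5.2. Give the label $0$ to the block of Lemma 5.3. For each $\beta>1$ with $q(\beta)>0$, give the label $\beta$ to the block of Lemma 5.4 in case (i), and to that of Lemma 5.5 in case (ii). In case (ii), write $\alpha_\beta=\alpha_0$.

In both cases,
$$c^{-1}:=\frac1{\alpha_0}+\sum_{\beta>1}\frac{q(\beta)}{\alpha_\beta}<\infty.$$
Use $W(1)-W(1/2)$ to select the label $0$ with probability $c/\alpha_0$ and the label $\beta$ with probability $cq(\beta)/\alpha_\beta$. After time $1$, use the data of the selected block. The resulting coefficients are predictable, and all data are bounded.

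The optimal control vanishes on $[0,1]$, where it has no effect on the state. After time $1$ it minimizes the conditional cost, so it is the optimal control of the selected block. The label is independent of each block's collapse event. Averaging the profiles gives $p(w_\varepsilon)=cq(\varepsilon)$.

In case (i), $E=0$. In case (ii),
$$\int\log^-|1+E|\,d\mathfrak m\le\frac c{\alpha_0}\sum_{\beta>1}q(\beta)\log(1+\beta)<\infty,$$
which is (N2). ∎

**Example 5.6.** Under (N3), the collapse probability can stay bounded away from zero along $\varepsilon_j=j^{-a}$ for any $a>2$, but never along $\varepsilon_j=j^{-2}$. There is also a scalar problem with $E=0$ in which $P=\mathbf Y\mathbf X^{-1}$ holds a.s. exactly for the irrational $\varepsilon>0$. For the latter, choose $q$ positive precisely on the positive rationals and small enough to satisfy (1.4).

## 6 Density of Collapse

**Theorem 6.1.**

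(i) *Suppose $\lambda(\{z_0\})>0$ and the set $\{D\ne0,\ F(\cdot,z_0)\ne0\}$ has positive $\mathbb P\otimes ds$-measure. Then $\{p>0\}$ is dense in $\mathbb W_+$.*

(ii) *Suppose (N3) holds and $|D||F|=0$, $\mathfrak m$-a.e. Then $p=0$ on a neighbourhood of $\mathbf e$. In particular, every collapse profile vanishes for large $\varepsilon$.*

*Consequently, if $Z$ is countable and (N3) holds, then $\{p>0\}$ is dense if and only if $\mathfrak m(D\ne0,\ F\ne0)>0$.*

For (i), we change $\Lambda$ by a prescribed amount during a short random time, so that $P$ changes very little. The next lemma identifies the modified gain as optimal.

**Lemma 6.2.** *Let $w\in\mathbb W_+$. If $\Theta'$ is predictable and $\Theta'-\Theta_w$ is bounded, then $\Theta'$ is admissible.*

*Proof.* Since $\int_0^T|\Theta'|^2ds<\infty$, the closed-loop equation from $(t,\xi)$ has a càdlàg solution $X$. Let $\rho_k$ be the first time $\int_t^\cdot|\Theta'X_-|^2ds$ reaches $k$, capped at $T$. By (2.1),
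$$y_k(s):=\mathbb E\sup_{[t,s\wedge\rho_k]}|X|^2<\infty.$$

Let $u$ equal $\Theta'X_-$ up to $s\wedge\rho_k$ and the optimal continuation for $w$ afterwards. Proposition 2.1(i), identity (2.4), and the boundedness of $\widehat R$ give
$$\tfrac\delta2\|u\|^2-K\mathbb E|\xi|^2\le J_w(t,\xi;u)\le K\mathbb E|\xi|^2+K\int_t^sy_k(r)\,dr.$$
Together with (2.1), this yields
$$y_k(s)+\mathbb E\int_t^{s\wedge\rho_k}|\Theta'X_-|^2dr\le K\mathbb E|\xi|^2+K\int_t^sy_k(r)\,dr,$$
with $K$ independent of $k$. Apply Gronwall's inequality and let $k\to\infty$. ∎

*Proof of Theorem 6.1.* (i) Fix $w\in\mathbb W_+$ with $p(w)=0$, and let $\varrho>0$. We drop the subscript $w$ and write $F_0=F(\cdot,z_0)$ and $\Gamma_0=\Gamma(\cdot,z_0)$. By Lemma 2.2, $\Gamma_0$ is a.e. invertible.

*Step 1: a gain with a singular jump matrix.* Choose $k$ such that
$$\mathcal H_0=\{D\ne0,\ F_0\ne0,\ |\Theta|\le k\}$$
has positive measure. At a point of $\mathcal H_0$, the symmetric matrices $V$ with $F_0VD^\top=0$ form a proper subspace, because a symmetric matrix can send a given nonzero vector to any vector. By Fubini's theorem, there is a constant symmetric matrix $\Sigma>0$ with $(1+k)|\Sigma|\le\varrho$ such that
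$$\Upsilon:=\Gamma_0^{-1}F_0(\widehat R+\Sigma)^{-1}D^\top\ne0\qquad\text{a.e. on }\mathcal H_0.$$

Let $y$ be the first standard basis vector with $x:=\Upsilon y\ne0$, and put
$$L=\frac{yx^\top+xy^\top}{|x|^2}-\frac{\langle x,y\rangle\,xx^\top}{|x|^4}.$$
This matrix is symmetric and predictable, and $Lx=y$. Choose a predictable set $\mathcal H\subset\mathcal H_0$ of positive measure on which $L$ is defined and bounded. On $\mathcal H$ put
$$\widehat R_1=\widehat R+\Sigma,\qquad\widehat S_1=\widehat S-\Sigma\Theta+D^\top L,\qquad\Theta_1=-\widehat R_1^{-1}\widehat S_1=\Theta-\widehat R_1^{-1}D^\top L.$$
Then
$$\big(I_n+E(\cdot,z_0)+F_0\Theta_1\big)x=\Gamma_0(I_n-\Upsilon L)x=0. \tag{6.1}$$

*Step 2: nearby weights with this gain.* Let $\Pi$ be the continuous process
$$\int_0^\cdot\mathbf 1_{\mathcal H}\Big[\big(\widehat S_1^\top\widehat R_1^{-1}\widehat S_1-\widehat S^\top\widehat R^{-1}\widehat S-C^\top L-LC\big)ds+L\,dW\Big],$$
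stopped at the first time $\tau$ its norm reaches $\varrho$, with $\tau=T$ if this never happens. The set $\mathcal H'=\mathcal H\cap(0,\tau]$ has positive measure. Otherwise $\Pi\equiv0$, so $\tau=T$ and $\mathcal H$ would be null.

Define $w'$ by
$$\begin{aligned}G'&=G+\Pi(T),\\ Q'&=Q-A^\top\Pi-\Pi A-C^\top\Pi C-\int_ZE^\top\Pi E\,\lambda(dz),\\ S'&=S-\mathbf 1_{\mathcal H'}\Sigma\Theta-B^\top\Pi-D^\top\Pi C-\int_ZF^\top\Pi E\,\lambda(dz),\\ R'&=R+\mathbf 1_{\mathcal H'}\Sigma-D^\top\Pi D-\int_ZF^\top\Pi F\,\lambda(dz).\end{aligned}$$
Then $\|w'-w\|\le K\varrho$, where $K$ depends only on the system. Hence $w'\in\mathbb W_+$ for small $\varrho$.

Consider the triple $(P+\Pi,\ \Lambda+\mathbf 1_{\mathcal H'}L,\ \zeta)$. For the weights $w'$, its matrices $(\widehat R,\widehat S)$ equal $(\widehat R_1,\widehat S_1)$ on $\mathcal H'$ and are unchanged elsewhere. By the choice of the drift of $\Pi$, the triple is a strongly regular solution of (2.3) for $w'$.

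Its gain differs from $\Theta$ by a bounded process, so it equals $\Theta_{w'}$ by Lemma 6.2 and Proposition 2.1(iii). By (6.1), $\Gamma_{w'}$ is singular on $\mathcal H'\times\{z_0\}$. Lemma 2.2 gives $p(w')>0$.

(ii) If $\|w-\mathbf e\|\le\varrho$, then (2.1) gives
$$\big|J_w(t,\xi;u)-\|u\|^2\big|\le K\varrho\big(\mathbb E|\xi|^2+\|u\|^2\big).$$
For small $\varrho$, it follows that $w\in\mathbb W_+$, $\widehat R\ge\frac12I_m$, and $|P_w|+|\zeta_w|\le K\varrho$.

Where $F\ne0$, we have $D=0$, so $\Lambda$ does not appear in $\widehat S$. Thus $|F\Theta_w|\le K\varrho$, $\mathfrak m$-a.e. Since $(I_n+E)^{-1}$ is bounded, $\Gamma_w$ is invertible for small $\varrho$, and $p(w)=0$. The last assertion of (ii) follows from $p(w_\varepsilon)=p(\mathbf e+\varepsilon^{-1}w)$. ∎

## 7 Conclusion

For bounded coefficients and finite jump intensity, the formula $P=\mathbf Y\mathbf X^{-1}$ holds for a generic uniformly convex cost exactly under the rank condition (N1). Along the regularization $R+\varepsilon I_m$, its failure is described, up to a constant factor, by (1.4) under (N3) and by (1.5) under (N2). When the control acts simultaneously on the Brownian term and on an atom of the jump measure, no nonempty open set of costs guarantees invertibility.

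Two questions are left open. The constructions of Section 5 use random coefficients, and we have not determined which profiles occur with deterministic ones. Theorem 6.1(i) uses an atom of $\lambda$, and we have no criterion for density of collapse when the marks have a continuous distribution.
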